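# Basins of Attraction of Monotone Bistable Networks Are PSPACE-Hard at a Fixed Distance from the Separatrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much monotonicity can simplify the computation of basins of attraction and isostables in a class of gene networks. The genes are identical repressors, the interaction graph is bipartite and strongly connected, and all feedback loops pass through one gene. The repression function is any analytic function that gives a nondegenerate bistable toggle switch with an off-centre threshold. Every such network is strongly monotone and has exactly three fixed points. We show that deciding which basin contains a given point is PSPACE-hard, even if the distance from the point to the separatrix is at least a constant independent of the dimension $n$. The problem is PSPACE-complete when the repression function can be evaluated in polynomial space. We also show that, at a small fixed distance from the separatrix, the settling time is at most exponential in $n$ and the dominant Koopman eigenfunction is at most doubly exponential. Both orders of growth are attained.

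## I. Introduction

Many bistable systems in biology are monotone, that is, their flows preserve a partial order. The standard example is the genetic toggle switch [1]. Such systems have no attracting periodic orbits, and under irreducibility almost all bounded trajectories approach the set of fixed points [2]. If the feedback passes through one variable, the fixed points and their stability can be read from a scalar characteristic [3]. It is natural to ask whether the basins of attraction are equally simple.

Sootla and Mauroy [4] studied these basins through the isostables, which are the level sets of the dominant Koopman eigenfunction $s_1$ [5]. They showed that the sets $\{|s_1|\le\alpha\}$ are order-convex, and they used this to compute inner and outer approximations from sampled trajectories. They suggested that the method may suit high-dimensional systems, partly because it needs little memory. Each sample calls an oracle that simulates the system over a sufficiently long horizon. The length of this horizon is not estimated in [4], and neither is the level $\alpha$ at which an isostable approaches the boundary of the basin.

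For general systems, robust simulations of space-bounded computation are known for piecewise linear gene networks [6], and related results hold for Hopfield networks [7] and other robust systems [8]. These constructions do not impose monotonicity. Monotone Boolean networks can also perform such computations [9], but their synchronous update supplies a clock, and a monotone flow has no stable clock. Smale's construction [10], after time reversal, embeds arbitrary dynamics in a monotone flow, but only on a repelling hypersurface. These results leave open the possibility that monotone basins are easy to compute away from the separatrix.

The closest earlier work concerns rings. Long transient oscillations were found numerically in even rings of repressors [11]. Their exponential dependence on the ring size was analysed for neural rings in [12], [13]. They are carried by two fronts that travel at the same speed. Long transients alone do not imply hardness, since their outcome may be predictable without simulation.

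In this paper, we show that such a transient can carry out an arbitrary polynomial-space computation. We work with networks of identical repressors under Assumptions H1–H3 below. We first simulate any monotone Boolean network from a box of initial states whose side does not depend on the dimension (Theorem 1). We then give matching upper and lower bounds on the settling time and on $s_1$ (Theorem 2). Finally, we show that the oracle of [4] solves a PSPACE-hard problem, even at a fixed distance from the separatrix (Theorem 3). To our knowledge, this is the first hardness result of this kind for strongly monotone bistable flows.

We take the two-front mechanism from [11]–[13]. The exchange of amplitude errors for time shifts follows Fife and McLeod [14]. The upper bound uses contraction by positive matrices, which goes back to Birkhoff; see [15] for its application to the velocity of a cooperative system.

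Section II defines the networks, and Section III studies fronts in chains of repressors. Section IV contains the construction and the bounds, and Section V gives their computational consequences. Section VI treats Hill kinetics.

## II. Preliminaries

We fix a repression function $h:[0,1]\to[0,1]$, write $h^i$ for its iterates, and assume the following.

- **H1.** The function $h$ is real-analytic, $h'<0$, $h(0)=1$ and $h(1)=0$.
- **H2.** The only fixed points of $h^2$ are $0$, $1$ and the fixed point $m$ of $h$. Moreover, $h'(0)h'(1)<1<|h'(m)|$.
- **H3.** $m\ne1/2$.

Replacing every concentration $u$ by $1-u$ if necessary, we take $m<1/2$. The letters $c,C$ denote positive constants that depend only on $h$ and may change from line to line. Distances are measured in the maximum norm.

*Repressor Networks.* Consider a directed graph on $n$ genes in which each gene has one or two in-neighbours. Let $\bar x_i$ be the mean concentration of the in-neighbours of gene $i$. We study the flow $\phi$ of

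$$\dot x_i=f_i(x)=-x_i+h(\bar x_i),\qquad x\in[0,1]^n. \tag{1}$$

**Definition 1.** System (1) is a *switch* if its graph is strongly connected and bipartite, and some gene, called the *hub*, lies on every directed cycle. ⋄

We call the genes in the class of the hub *even* and the others *odd*. We write $x\preceq y$ if $x_i\le y_i$ for even genes and $x_i\ge y_i$ for odd genes. Let $x^*$ and $x^\bullet$ be the least and greatest points of the cube, and let $x^\circ=(m,\dots,m)$.

**Proposition 1.** Every switch is strongly monotone and satisfies

$$\operatorname{dist}(x,\{x^*,x^\circ,x^\bullet\})\le e^{Cn}\|f(x)\|. \tag{2}$$

Its fixed points are $x^*$, $x^\circ$ and $x^\bullet$. At $x^*$ and $x^\bullet$, the Jacobian has the simple, strictly dominant eigenvalue $\lambda_1=-1+\sqrt{h'(0)h'(1)}<0$. ⋄

*Proof:* After replacing $x_i$ by $1-x_i$ for odd genes, the Jacobian is

$$-I+\operatorname{diag}(|h'(\bar x_i)|)\,\mathsf A, \tag{3}$$

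where $\mathsf A$ is an irreducible stochastic matrix whose nonzero entries are at least $1/2$. A system with an irreducible Metzler Jacobian is strongly monotone [2].

The plane $\Pi$ of states that are constant on each class is invariant and carries the two-gene switch. At $x^*$ and $x^\bullet$, this switch has a positive eigenvector with eigenvalue $\lambda_1$. That vector is also a positive eigenvector of (3), so the Perron–Frobenius theorem gives the last claim.

Hold the hub at a value $u$. The other genes form an acyclic network, so they have a unique equilibrium. Denote the resulting state by $\chi(u)$ and the production rate of the hub there by $\Psi(u)$. By H2, $h^2(u)>u$ on $(m,1)$ and $h^2(u)<u$ on $(0,m)$.

For $u\ge m$, induction along the acyclic order shows that even genes are at least $u$ and odd genes are at most $h(u)$. Hence $\Psi(u)\ge h^2(u)$. The opposite inequalities hold for $u\le m$, so

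$$|\Psi(u)-u|\ge|h^2(u)-u|\ge c\operatorname{dist}(u,\{0,m,1\}).$$

Another induction along this order shows that $\chi$ is $e^{Cn}$-Lipschitz. It also bounds $\|x-\chi(u)\|$ and $|\Psi(u)-u|$ by $e^{Cn}\|f(x)\|$ when $x$ has hub value $u$. This proves (2). ∎

*Basins and Isostables.* The basin $\mathcal B(x^*)$ is a lower set and $\mathcal B(x^\bullet)$ is an upper set. Both are open in the cube. The *separatrix* $\Sigma$ is the complement of their union. For $x\notin\Sigma$, the *settling time* $T(x)$ is the least time after which the trajectory stays within $m/2$ of its limit.

Let $v_1\succeq0$ be the dominant eigenvector at $x^*$, with $\|v_1\|=1$. The dominant eigenfunction [4], [5] is given by

$$s_1(x)v_1=\lim_{t\to\infty}e^{-\lambda_1t}(\phi(t,x)-x^*).$$

The limit exists by variation of constants, since $\lambda_1$ is simple and strictly dominant. The function $s_1$ is increasing, and $s_1(\phi(t,x))=e^{\lambda_1t}s_1(x)$. Its restriction to $\Pi$ does not depend on the graph, and $s_1(x^*+av_1)=a+o(a)$. We use the same symbol for the corresponding function on $\mathcal B(x^\bullet)$.

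## III. Fronts in Chains of Repressors

A *signal* is a measurable function $y:\mathbb R\to[0,1]$. A gene driven by $y$ produces

$$(Gy)(t)=\int_0^\infty e^{-s}h(y(t-s))\,ds.$$

The operator $G$ is causal, reverses order and commutes with time shifts. Its outputs are $1$-Lipschitz. Put $\Lambda=\max|h'|>1$. A sum of $i$ independent standard exponential variables exceeds $W$ with probability at most $2^ie^{-W/2}$. Hence

$$|G^iy-G^iy'|(t)\le(2\Lambda)^ie^{-W/2}\quad\text{if }y=y'\text{ on }[t-W,t]. \tag{4}$$

Fix $\eta>0$ with $\eta<m<(1-\eta)/2$, and set

$$I_0=[0,\eta],\qquad I_1=[(1-\eta)/2,\,1].$$

We first show that transitions remain steep, even when their amplitude is repeatedly halved.

**Proposition 2.** There is a shift-invariant class of monotone $C^1$ signals, called *fronts*, with the following properties.

(i) Every front is $1$-Lipschitz and crosses the whole interval $[\eta/4,1-\eta/4]$ with speed at least $c$.

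(ii) The function $\varphi(t)=m/(m+(1-m)e^{-t})$ is a front.

(iii) There is $J_0$ such that $G^Ju$ and $G^J(u/2)$ are fronts for every front $u$ and every $J\ge J_0$. ⋄

*Proof:* Put $\mu=|h'(m)|$. By Koenigs' theorem [16, Thm. 8.2], an analytic map is analytically conjugate to its linear part near a fixed point whose multiplier has modulus other than $0$ and $1$. Since $m$ attracts $(0,1)$ under $h^{-1}$, the conjugacy extends to an increasing diffeomorphism $\zeta:(0,1)\to\mathbb R$ with $\zeta\circ h=-\mu\zeta$. Define

$$g_R(u)=\frac{\max(1-|\zeta(u)|/R,\,0)}{\zeta'(u)},\qquad g_R(0)=g_R(1)=0.$$

These functions are Lipschitz, uniformly for $R$ in compact subsets of $(0,\infty)$, and $|h'|g_R=\mu\,g_{\mu R}\circ h$. Let $\mathcal F(a,R)$ consist of the monotone $C^1$ signals that take the value $m$ and satisfy $ag_R(u)\le|\dot u|\le1$. This class shrinks as $a$ or $R$ increases.

Take $u\in\mathcal F(a,R)$ and put $w=h\circ u$, $v=Gu$ and $g=\mu ag_{\mu R}$. Then $|\dot w|\ge g(w)$. The signal $v$ is monotone and has the same limits as $w$, so it takes the value $m$. Let $l$ be the Lipschitz constant of $g$. Since $w$ is monotone and $\dot v=w-v$,

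$$|\dot v(t)|\ge\int_0^\infty e^{-s}g(w(t-s))\,ds\ge g(w(t))-l|w(t)-v(t)|\ge g(v(t))-2l|\dot v(t)|.$$

Therefore

$$G\mathcal F(a,R)\subset\mathcal F(\sqrt\mu\,a,\mu R)\quad\text{if }1+2l\le\sqrt\mu. \tag{5}$$

Choose $R$ so that $g_R>0$ on $[\eta/4,1-\eta/4]$. The point $2m$ is interior to this interval, so we can choose $R'<R$ such that the interval contains $2\operatorname{supp}g_{R'}$. Next choose $a$ so small that $\varphi\in\mathcal F(a,R)$ and (5) applies for all radii in $[R',R]$. We define the fronts to be the elements of $\mathcal F(a,R)$.

Properties (i) and (ii) hold, and $G$ preserves fronts. If $u$ is a front, then $u/2\in\mathcal F(a',R')$ for a constant $a'\in(0,a]$. Apply (5) repeatedly, capping the parameters at $a$ and $R$. After a bounded number of steps we obtain a front. ∎

The *centre* of a front is the time at which it equals $m$. Given $J$ and $L$, we call a positive function $\omega$ *slow* if $\ln\omega$ is $1/(2J)$-Lipschitz. Several signals are *quiet at* $t$ if they all lie in the same interval $I_b$ throughout $[t-L,t]$.

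**Proposition 3.** There are an odd $J\ge J_0$ and $L>0$ such that $N=G^J$ has the following property. If $|y-y'|\le\omega$ and $\omega$ is slow, then $|Ny-Ny'|\le C\omega$. If also $y,y'$ are quiet at $t$, then $|Ny-Ny'|(t)\le\frac\eta4\omega(t)$. ⋄

*Proof:* The intervals $h^i(I_b)$ converge to the two-cycle $\{0,1\}$. By H2, we can choose $J$ so that

$$\prod_{i<J}\max_{h^i(I_b)}|h'|<\eta/16,\qquad b=0,1.$$

Suppose that $y,y'$ are quiet at $t$. By (4), for $i<J$ the signals $G^iy$ and $G^iy'$ lie within $(2\Lambda)^Je^{-L/4}$ of $h^i(I_b)$ on $[t-L/2,t]$. For large $L$, the product bound also holds on these enlarged intervals.

Let $\Gamma$ be a sum of $J$ independent standard exponential variables. Applying the mean value theorem in each of the $J$ integrals gives

$$|Ny-Ny'|(t)\le\omega(t)\,\mathbb E\Big[e^{\Gamma/(2J)}\big(\tfrac\eta{16}+\Lambda^J\mathbf 1_{\Gamma>L/2}\big)\Big].$$

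Since $\mathbb Ee^{\Gamma/(2J)}\le2$, this is at most $\eta\omega(t)/4$ for large $L$. Without quietness, the same computation gives $2\Lambda^J\omega(t)$. ∎

We fix these $J$ and $L$ and call a chain of $J$ genes an *element*. For $b\in\{0,1\}$, write $b_j=(b+j)\bmod2$. Comparison with the constant signal $b$, using (4) and Proposition 3, gives

$$|N^jy(t)-b_j|\le(\eta/4)^j+(2\Lambda)^{Jj}e^{-W/2}\quad\text{if }y\in I_b\text{ on }[t-W,t]. \tag{6}$$

In particular, for a front $u$, the centres of $Nu$ and $N(u/2)$ lie within $C$ of the centre of $u$.

**Definition 2.** A signal $y$ $(\theta,\omega)$-*tracks* a signal $u$ if for each $t$ there is $t'$ with $|t'-t|\le\theta$ and $|y(t)-u(t')|\le\omega(t)$. ⋄

**Proposition 4.** There is $\kappa_0\in(0,\eta/4]$ with the following property. Let $u$ be a front with centre $t_0$, and let $\tilde u$ be $u$ or $u/2$. Suppose that $y$ $(\theta,\omega)$-tracks $\tilde u$, where $\omega$ is slow, and that:

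(i) $\omega\le\xi\le\kappa_0$ on $[t_0-\theta,t_0+\theta]$;

(ii) the three signals $y$ and $\tilde u(\cdot\pm\theta)$ are quiet at every $t$ with $\kappa_0<\omega(t)<4$.

Then $Ny$ $(\theta+C\xi,\omega/4)$-tracks $N\tilde u$. ⋄

*Proof:* Suppose that $u$ is increasing. Tracking then means

$$\tilde u(\cdot-\theta)-\omega\le y\le\tilde u(\cdot+\theta)+\omega.$$

We propagate the upper inequality. The lower one and the decreasing case are treated in the same way. Put $u^+=\tilde u(\cdot+\theta)$ and $\bar y=\max(y,u^+)$. Since $Ny\ge N\bar y$, it suffices to show that

$$N\bar y(t)\ge Nu^+(t+C\xi)-\omega(t)/4. \tag{7}$$

This is trivial if $\omega(t)\ge4$. It follows from Proposition 3 if $\bar y,u^+$ are quiet at $t$, because $Nu^+$ is decreasing.

In the remaining case, (ii) gives $\omega(t)\le\kappa_0$. For small $\kappa_0$, we then have $|\bar y-u^+|\le\eta/4$ on $[t-L,t]$. Since the pair is not quiet, $u(s+\theta)\in[\eta/2,1-\eta/2]$ for some $s\in[t-L,t]$. Hence $|t-(t_0-\theta)|\le C$, so $\omega(t)\le C\xi$ and $|N\bar y-Nu^+|(t)\le C\xi$.

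Moreover, $|\dot u^+|\ge c$ on $[s-\eta/4,s]$. The speed of $Nu^+$ is at least $(\min|h'|)^J$ times the convolution of $|\dot u^+|$ with the density of $\Gamma$. It is therefore at least $c$ on $[t-\eta/8,t+\eta/8]$. These constants do not depend on $\kappa_0$, so (7) follows when $\kappa_0$ is small enough. ∎

A *wire of length* $j$ consists of $j$ elements in series, driven by an input from time $0$. Its *rest state* for $b$ is its equilibrium under the constant input $b$. Fix a rational number $0<\delta\le\eta\Lambda^{-J}/4$.

**Proposition 5.** There is $\tau>0$ with the following property. Let the input of a wire of length $j$ lie in $I_b$ on $(\alpha,\beta)$, where $0\le\alpha\le\beta\le\infty$.

(i) For every initial state and every integer $r\in[\sqrt j,j]$, the output is within $\eta^r$ of $b_j$ on $[\alpha+j\tau+Cr,\ \beta+j\tau-Cr]$.

(ii) If $\alpha=0$ and the initial state is within $\delta$ of the rest state for $b$, then the output is within $\eta$ of $b_j$ on $[0,\ \beta+j\tau-C\sqrt j]$. ⋄

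*Proof:* i) *Half-lines.* Let $t_j$ be the centre of $\varphi_j=N^j\varphi$. Suppose that $y\in I_b$ on a half-line with endpoint $\alpha$. We claim that, for $j\ge1$, the signal $N^jy$ is within $\eta/2$ of $b_j$ on that half-line translated by $t_j$ and shortened by $C$.

By comparison, we may assume that $y=1-b$ off the half-line. By (6), there is a constant $j_1$ such that $N^{j_1}y$ $(C,\kappa_0)$-tracks $\varphi_e(\cdot-\alpha)$, with $e=0$ or $e=1$. Inequality (6) also proves the claim for $j\le j_1$. By Proposition 4, $N^{j_1+i}y$ $(C,4^{-i}\kappa_0)$-tracks $\varphi_{e+i}(\cdot-\alpha)$, since the added shifts form a geometric series. This proves the claim.

Applying the claim to $y=\varphi_i$ on both half-lines gives $|t_{i+j}-t_i-t_j|\le C$. Subadditivity then yields $\tau$ with $|t_j-j\tau|\le C$.

ii) *Intervals.* Let $y\in I_b$ on $(\alpha,\beta)$, with $\beta-\alpha\ge C_1i$ for a large constant $C_1$. Then $N^iy$ is within $\eta$ of $b_i$ on $[\alpha+i\tau+C,\beta+i\tau-C]$. Indeed, for $t\le\beta$, causality allows us to replace $y$ by $b$ after $\beta$. For $t>\beta$, replacing $y$ by $b$ before $\alpha$ changes the output by at most $\eta/2$, by (4). Step i) applies in both cases.

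Cut the wire into at most $\lceil\sqrt j\rceil$ pieces of length at most $\lceil\sqrt j\rceil$. It follows that $N^jy$ is within $\eta$ of $b_j$ on $[\alpha+j\tau+C\sqrt j,\beta+j\tau-C\sqrt j]$. For large $C$, either this interval is empty or the length condition holds at every piece.

Apply this to the first $j-r$ elements, and apply (6) with $W=Cr$ to the last $r$. This proves (i) for $N^jy$. For an arbitrary initial state, the output lies between the two outputs obtained by extending the input to negative times by $0$ and by $1$. Hence (i) holds in general.

iii) *Wires initially near rest.* Suppose that an element starts within $\delta$ of its rest state for $b$ and that its input lies in $I_b$ on $(0,t)$. By Proposition 3, its output is within $\eta/4+\Lambda^J\delta\le\eta/2$ of $b_1$ on $[0,t]$. Being $1$-Lipschitz, it stays within $\eta$ until $t+\eta/2$.

Thus, under the hypothesis of (ii), element $i$ is correct (within $\eta$ of $b_i$) on $[0,\beta+i\eta/2]$. Comparing this with (i) for a step input gives $\tau\ge\eta/2$.

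Put $i_0=\lceil C_2\sqrt j\rceil$ and $\beta'=\beta+i_0\eta/2$. If $j\le i_0$, then $j$ is bounded and (ii) is immediate. Otherwise, (i) shows that element $i_0+i$ is correct on $[i\tau+C\sqrt j,\beta'+i\tau-C\sqrt j]$. For large $C_2$, consecutive intervals overlap. Correctness on an initial time interval passes from each element to the next, so induction proves (ii). ∎

## IV. Basins of Attraction and Isostables of Switches

### A. Simulation of Monotone Boolean Networks

Let $F:\{0,1\}^k\to\{0,1\}^k$ be given by a circuit of binary AND and OR gates without constants. Let $|F|$ be the number of its inputs and gates.

**Theorem 1.** Assume H1–H3. For every odd $\ell\ge C|F|^4$, one can construct in time polynomial in $\ell$ a switch with $n_F\ell$ genes, where $n_F\le C|F|^2$ does not depend on $\ell$. There is an order-preserving map $\iota$ from $\{0,1\}^k$ to the vertices of its cube, computable in polynomial time, such that every state $x$ within $\delta$ of $\iota(\sigma)$ satisfies the following.

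(i) If $F^q(\sigma)=\mathbf 1$ for some $q\le e^{c\ell}$, then $x\in\mathcal B(x^\bullet)$.

(ii) If $F^q(\sigma)=\mathbf 0$ for some $q\le e^{c\ell}$, then $x\in\mathcal B(x^*)$.

(iii) Otherwise, the hub takes the value $m$ at some time $t\ge e^{c\ell}$. ⋄

The construction circulates one long clock pulse around a ring, followed by short pulses that encode $\sigma$. On each lap, the short pulses are erased and rewritten from the clock. The main task is to keep the width of the clock pulse from drifting. We achieve this by placing the erasing and writing gates at opposite points of the ring.

*Proof:* i) *Cells.* A *cell* is a wire of length $\ell$ whose first gene is repressed by the last genes of one or two cells. It has an odd number of genes, and we call it even or odd according to its last gene. A gene is *on* if it is within $\eta$ of its value in $x^\bullet$, and *off* if it is within $\eta$ of its value in $x^*$.

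The mean of two inputs lies in $I_0$ if both are at most $\eta$, and in $I_1$ if one is at least $1-\eta$. By Proposition 5, an odd cell therefore computes OR and an even cell computes AND.

We now measure time in units of $2\ell\tau$, so that a cell has delay $1/2$, and we put $\varepsilon=1/100$. Proposition 5(i), with $r$ a small multiple of $\ell$, gives $\kappa=e^{-c_1\ell}$ such that:

**(P)** If the input of a cell lies in $I_b$ on $[t-\frac12-\varepsilon,t-\frac12+\varepsilon]\subset[0,\infty)$, then its output at time $t$ is within $\kappa$ of $1-b$.

Think of $Y\subset\mathbb R$ as the set of times at which the hub is on. Starting from the hub, assign a set map $X(Y)$ to every cell. An odd cell with inputs $X_1,X_2$ receives $(X_1\cup X_2)+\frac12$, and an even cell receives $(X_1\cap X_2)+\frac12$.

ii) *The network.* We encode $\sigma$ by the *frame*

$$A(\sigma)=[2,12]\cup\bigcup_{i:\,\sigma_i=1}[20i+2,20i+4].$$

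Its first interval is the clock pulse. Define the set maps

$$S=Y\cap(Y-8),\qquad B_i=S\cap\bigcup_{d=-1}^{1}(Y-20i+d),$$

$$E=\bigcup_{d=-2}^{10}\Big(d+\bigcup_iB_i\Big),\qquad D=\bigcup_i\big(20i+F_i(B)\big)\cup\bigcup_{d=0}^{2P}\Big(d+\bigcap_iB_i\Big),$$

where $F_i$ acts on sets by unions and intersections.

A binary union, a binary intersection or a copy can be computed with delay $1$ by at most three cells. Hence acyclic networks of cells compute $E+Q$ and $D+Q$ for every integer $Q\ge C(|F|+\log P)$, if we use a balanced tree for the last union. We can thus choose $Q=O(|F|)$ with $Q\ge20k+5$ and $P=10Q+1$. These networks have $O(|F|^2)$ cells. We discard cells that do not lead to their outputs.

Form a ring of cells $1,\dots,2P$, whose last gene is the hub. Give cell $2Q+2$ the second input $E+Q+\frac12$. Give cell $2Q+2+P$ the second input $D+Q+\frac{P+1}2$. The first of these two cells is even and the second is odd, so the set map of the last cell is

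$$Y\mapsto P+\big((Y\cap E)\cup D\big). \tag{8}$$

The result is a switch, and every path from the hub back to itself has delay at least $P-Q$.

iii) *The initial state.* Count pairs of ring cells backwards from the hub. In $\iota(\sigma)$, the genes of pair $r$ take their values in $x^\bullet$ if $[r-1,r]\subset A(\sigma)$. All other genes take their values in $x^*$.

For a set $Y$, let $Y_e$ be its closed $e$-neighbourhood, and let $Y_{-e}$ be the set of points whose closed $e$-neighbourhood lies in $Y$. A gene *displays* $Y$ with error $e$ if it is on in $Y_{-e}$ and off outside $Y_e$.

The last $Q+2$ pairs contain no gate. Each maximal run of equally initialized pairs among them is a wire near a rest state. Apply Proposition 5(ii) to the run and Proposition 5(i) to the wire that follows it. We find that the hub displays $A(\sigma)$ with error $\varepsilon$ on $[0,Q+1]$. The input of the last cell likewise displays $A(\sigma)-\frac12$. By convention, all genes are off at negative times.

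We shall use the following rule.

**(R)** If the hub is on in $Y^-$ and off outside $Y^+$, then a cell with set map $X$ is on in $X(Y^-_{-\varepsilon})$ and off outside $X(Y^+_\varepsilon)$.

Indeed, each cell adds a timing error of at most $C/\sqrt\ell$, by Proposition 5. Since set maps are monotone and commute with translations, $X(Y_{-e})\subset X(Y)_{-e}$ and $X(Y)_e\subset X(Y_e)$. The errors therefore add up to at most $C|F|^2/\sqrt\ell\le\varepsilon$.

Proposition 5(ii) justifies the convention for cells initialized near $x^*$. For the last $2Q$ ring cells, we use (R) only at times $t\ge Q+1$, when Proposition 5(i) suffices. The rule also holds for elements inside a cell, with the corresponding fractional delay.

iv) *Reference fronts.* The ring has $M=2P\ell$ elements. Let $y_j$ be the output of element $j$ modulo $M$, so that $y_0$ is the hub. The input of element $j+1$ is $y_j$, except when

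$$j\equiv(2Q+1)\ell\pmod{M/2}.$$

At these indices it is $(y_j+z)/2$, where $z$ is the second input of a gate.

Put $u_0=\varphi$. Let $u_{j+1}=N(u_j/2)$ at the exceptional indices, and $u_{j+1}=Nu_j$ otherwise. All $u_j$ are fronts. Denote their centres by $c_j$ and put $T_q=c_{qM}$. Proposition 5(i), applied cell by cell, gives

$$|c_{j+i}-c_j-i/(2\ell)|\le\varepsilon\quad\text{for }j\in(M/2)\mathbb Z_{\ge0},\ 0\le i\le M. \tag{9}$$

In particular, $|T_{q+1}-T_q-P|\le\varepsilon$.

The fronts $u'_j=u_{j+M/2}(\cdot+c_{M/2})$ obey the same recursion. Since $M/2$ is odd, $u'_0$ is decreasing. Their centres $c'_j=c_{j+M/2}-c_{M/2}$ satisfy

$$|c'_{qM}-T_q|\le2\varepsilon\quad\text{for every }q, \tag{10}$$

because $c_{qM+M/2}-c_{qM}$ and $c_{M/2}$ are both within $\varepsilon$ of $P/2$. Thus the rising and falling reference fronts never drift apart.

v) *The induction hypotheses.* Put $\sigma^q=F^q(\sigma)$. Let $q_0$ be the first $q$ with $\sigma^q\in\{\mathbf 0,\mathbf 1\}$, or $\lfloor e^{c\ell}\rfloor$ if that is smaller. Define

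$$\omega_j(t)=\kappa+\exp\big(\gamma\ell(|t-2-c_j|-\tfrac12)\big),\qquad\theta_j=5\varepsilon+Cj\kappa.$$

For a small constant $\gamma$, the function $\omega_j$ is slow in the original time. Also $\omega_j\le4\omega_{j+1}$, since $|c_{j+1}-c_j|\le C/\ell$. We may assume $c_1\le\gamma/10$. Then $\omega_j\le2\kappa\le\kappa_0$ within distance $0.4$ of $2+c_j$, and $\omega_j\ge4$ beyond distance $0.6$. Taking $c=c_1/2$ and using $M\le\ell^2$, we have $\theta_j\le6\varepsilon$ for $j\le q_0M$.

We prove the following statements for $q\le q_0$ and $j\le q_0M$.

**($\mathrm D_q$)** Up to time $T_q+Q+1$, the hub displays $\bigcup_{r\le q}(T_r+A(\sigma^r))$ with error $11\varepsilon$. At the ends of the clock pulses, the error is at most $9\varepsilon$.

**($\mathrm K_j$)** For $t\ge0$, the signal $y_j$ $(\theta_j,\omega_j)$-tracks $u_j(\cdot-2)$. The same holds with $u'_j,c'_j,12$ in place of $u_j,c_j,2$.

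Step iii) gives ($\mathrm D_0$). By (P), the hub is within $\kappa$ of its Boolean value at distances between $2\varepsilon$ and $0.6$ from the times $2$ and $12$. The fronts $u_0$ and $u'_0$ have this accuracy at distance at least $3\varepsilon$ from their centres. For $u_0$ this follows from its formula, and for $u'_0$ from (P) and (9). This gives ($\mathrm K_0$).

vi) *The data during one lap.* Assume ($\mathrm D_q$). Apply (R), placing all times after $T_q+Q+1$ in $Y^+$. These times cannot influence (8) before $T_q+P$.

The endpoints of the pulses are now uncertain by at most $0.12$. Short pulses have length $2$ and gaps have length at least $10$, so only clock pulses contribute to $S$. Frame $r$ contributes the interval $T_r+[2,4]$, with error $10\varepsilon$. Its contribution to $B_i$ is the same interval if $\sigma^r_i=1$, and is empty otherwise. It follows that the hub is off on $[T_q+Q+1,T_q+P]$. With this information, a second use of (R) determines the hub up to time $T_q+2P-Q-1$.

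Suppose that $q<q_0$. Since $\sigma^q\ne\mathbf 0$, frame $q$ contributes $T_q+[0,14]$ to $E$, with error $10\varepsilon$. Intersection with $E$ therefore keeps the clock pulse and removes the short pulses. Since $\sigma^q\ne\mathbf 1$, the contribution to $D$ consists exactly of the short pulses of $T_q+A(\sigma^{q+1})$, with error $10\varepsilon$.

By (8) and (9), the hub displays the next frame at $T_{q+1}$ with error $11\varepsilon$. It remains to improve the error of its clock pulse.

vii) *The clock during one lap.* Assume also ($\mathrm K_j$), where $j=qM+i$ and $0\le i<M$. By step vi), $y_j$ displays the clock pulse $T_q+i/(2\ell)+[2,12]$ with error $10\varepsilon$ on the window $T_q+i/(2\ell)+[1,13]$.

On a neighbourhood of this window, the second input of the erasing gate is odd and on, and that of the writing gate is even and off. Both concentrations are therefore near $0$, and (P) gives $z\le\kappa$ on the window. By (9) and (10), the centres $c_j$ and $c'_j$ are within $3\varepsilon$ of $T_q+i/(2\ell)$. Hence $z\le\omega_j$ at all times.

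It follows that the input of element $j+1$ $(\theta_j,\omega_j)$-tracks its reference input, which is $u_j(\cdot-2)$ or half of it. This remains true if the input is extended to negative times by $0$ or by $1$, because $\omega_j\ge4$ there.

If $\kappa_0<\omega_j(t)<4$, then $0.4\le|t-2-c_j|\le0.6$. At such times the input and both shifted reference inputs are quiet, by the description above. Proposition 4 therefore applies with $\xi=2\kappa$ to both extensions. The actual output lies between their outputs. The same argument applies to $u'_j$, and we obtain ($\mathrm K_{j+1}$).

At $j=(q+1)M$, the two transitions of the hub lie within $7\varepsilon$ of $2+T_{q+1}$ and $12+c'_{(q+1)M}$. By (10), the clock pulse has error at most $9\varepsilon$. This proves ($\mathrm D_{q+1}$).

viii) *Termination.* Suppose that $\sigma^{q_0}=\mathbf 1$. The last term of $D$ keeps the hub on for an interval of length $2P$. If the hub is on in $[t-2P,t]$, then the term $Y\cap E$ in (8) keeps it on in $[t,t+1]$. Hence it stays on forever.

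Let $a>m$ be the lower limit of the hub concentration. Along the acyclic order, odd genes have upper limit at most $h(a)$ and even genes have lower limit at least $h^2(a)\ge a$. Returning to the hub gives $a\ge h^2(a)$. Thus $a=1$, and the state converges to $x^\bullet$.

Suppose that $\sigma^{q_0}=\mathbf 0$. The last frame contributes nothing to $E$ or $D$, so repeated use of (R) keeps the hub off forever. The symmetric argument gives convergence to $x^*$.

In the remaining case, the clock pulse of frame $q_0$ proves (iii). ∎

### B. Settling Times and Isostables

We now show that the exponential duration in Theorem 1 is of the largest possible order.

**Theorem 2.** Assume H1–H3.

(i) In every switch, the union of the two basins is dense. If $\operatorname{dist}(x,\Sigma)\ge\rho$, where $0<\rho\le1$, then

$$T(x)\le e^{Cn}\ln(2/\rho),\qquad|s_1(x)|\le(2/\rho)^{e^{Cn}}.$$

(ii) For every $n$ in an infinite arithmetic progression, there are a switch and a point $x$ with $\operatorname{dist}(x,\Sigma)\ge\delta/5$ such that

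$$T(x)\ge e^{cn},\qquad|s_1(x)|\ge\exp(e^{cn}).$$ ⋄

*Proof:* We use the original time and the coordinates of (3), so that $x^*=\mathbf 0$ and $x^\bullet=\mathbf 1$.

i) *Neighbourhoods of the fixed points.* For a small constant $r_0$, all entries of $f(rv_1)$ are negative when $0<r\le2r_0$. Hence $U^*=[\mathbf 0,r_0v_1]$ is a forward-invariant lower set, and $[\mathbf 0,2r_0v_1]\subset\mathcal B(x^*)$. Define $U^\bullet$ similarly, and let $U^\circ$ be the ball of radius $r_0$ about $x^\circ$. We take $r_0<m/2$ so small that the factors $|h'|$ in (3) are at least $1+c$ in $U^\circ$. By (2), $\|f\|\ge\nu:=e^{-Cn}$ outside these three sets.

Every transition matrix $\Phi$ of the variational equation over a time interval of length $n$ satisfies

$$e^{-Cn}\le\Phi_{ij}\le e^{Cn}. \tag{11}$$

The upper bound follows from (3). For the lower bound, a path of length $d<n$ from $j$ to $i$ contributes at least $e^{-n}(n\min|h'|/2)^d/d!$.

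ii) *Two tangent vectors.* Let $x\notin U^\bullet$ and put $x_a=x+a(\mathbf 1-x)$. The vectors

$$w(t)=\partial_a\phi(t,x_a)\succeq0,\qquad v(t)=f(\phi(t,x_a))$$

solve the variational equation. Put $\underline w=\min_iw_i$. By (3) and (11), we have $\underline w(n)\ge e^{-Cn}$ and $\dot w\succeq-w$. While the trajectory is in $U^\circ$, the quantity $\underline w$ grows at exponential rate at least $c$.

The ratios $v_i/w_i$ evolve by the stochastic matrices with entries $\Phi_{ij}w_j/(\Phi w)_i$. Over time $n$, these entries are at least $e^{-Cn}w_j/\sum_lw_l$. The spread of the ratios therefore contracts by the factor $1-e^{-Cn}$. For $t\ge n$, we obtain

$$|v_i|\le e^{Cn}w_i,\qquad\max_i\frac{v_i}{w_i}-\min_i\frac{v_i}{w_i}\le e^{Cn}\exp(-e^{-Cn}t). \tag{12}$$

iii) *The upper bounds.* For every $t$ and $i$, we have $\int_0^{\rho/2}w_i(t)\,da\le1$. By Fubini's theorem, some $a\in[0,\rho/2]$ satisfies

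$$\int_0^\infty\sum_iw_i(t)(1+t)^{-2}\,dt\le2n/\rho.$$

Since $\dot w\succeq-w$, this choice gives

$$\|w(t)\|\le Cn(2+t)^2/\rho\quad\text{for all }t. \tag{13}$$

If $v(t)$ has entries of both signs, each $|v_i/w_i|$ is bounded by the spread in (12). By (13), we then have $\|v(t)\|<\nu$ whenever $t\ge T_1:=e^{Cn}\ln(2/\rho)$. If $v(t)\succeq0$ or $v(t)\preceq0$, this inequality persists. The trajectory is then monotone, and it spends at most $n/\nu$ further time with $\|v\|\ge\nu$.

Suppose that the trajectory avoids $U^*\cup U^\bullet$ until a time $t\ge n$. It lies in $U^\circ$ for all but $T_2=T_1+n/\nu$ of that time. Hence

$$\underline w(t)\ge\exp(ct-CT_2-Cn).$$

Comparison with (13) gives $t\le e^{Cn}\ln(2/\rho)$. Thus the trajectory of $x_a$ enters $U^*\cup U^\bullet$ by such a time. Since $\rho$ is arbitrary, the union of the basins is dense.

Now let $x\in\mathcal B(x^*)$ and $\operatorname{dist}(x,\Sigma)\ge\rho$. The segment from $x$ to $x_a$ avoids $\Sigma$, so the trajectory of $x_a$ enters $U^*$. The trajectory of $x\preceq x_a$ enters it no later. This bounds $T(x)$. It also bounds $s_1(x)$, because $s_1\le s_1(r_0v_1)\le C$ on $U^*$. The other basin is treated symmetrically.

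iv) *The lower bounds.* Apply Theorem 1 to the identity map on two bits, with $\sigma=(1,0)$, and let $\ell$ grow. The states within $\delta$ of $\iota(\sigma)$ form a box of side $\delta$. By density, some point $x'$ within $\delta/10$ of its centre lies in a basin, say $\mathcal B(x^*)$. The part of the box below $x'$ also lies in this basin, so its centre $x$ is at distance at least $\delta/5$ from $\Sigma$.

By Theorem 1(iii), the hub equals $m$ at some time $t\ge e^{cn}$, so $T(x)\ge e^{cn}$. Integrating (11) along the segment from $\mathbf 0$ to $\phi(t,x)$ gives $\phi(t+n,x)\succeq e^{-Cn}v_1$. Therefore $s_1(x)\ge\exp(|\lambda_1|t-Cn)$, which proves (ii). ∎

In particular, every switch satisfies the bistability assumptions A1–A2 of [4] on the cube. In the worst case, the sets $\{|s_1|\le\alpha\}$ cover the basins up to a small fixed distance only when $\ln\ln\alpha$ is of order $n$.

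## V. Discussion on the Complexity of Computing Basins

We formalize the task of the oracle in [4] as the *basin problem*. The input consists of a switch, a rational point $x$ and a rational $\rho\in(0,1]$, with the promise that $\operatorname{dist}(x,\Sigma)\ge\rho$. The task is to decide which basin contains $x$. Numbers are written in binary, and $h$ is fixed.

**Theorem 3.** Assume H1–H3.

(i) The basin problem is PSPACE-hard, even if $x$ is a vertex of the cube and $\rho=\delta$.

(ii) If $h$ can be evaluated to $b$ bits in space polynomial in $b$, then the basin problem can be solved in polynomial space. ⋄

*Proof:* (i) Take a polynomial-space Turing machine that halts on every input, and fix the input length. Encode configurations by bit strings $z$ of polynomial length, including an accepting flag $z_{\rm acc}$ and a rejecting flag $z_{\rm rej}$.

We use the standard dual-rail encoding $(z,\bar z)$, where $\bar z$ is the complement of $z$ [17]. De Morgan's laws give a monotone circuit $F'$ of polynomial size that performs one step on such pairs. Put

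$$F_i=(F'_i\vee z_{\rm acc})\wedge\bar z_{\rm rej}.$$

Within $2^k$ steps, the orbit of an initial configuration reaches $\mathbf 1$ if the machine accepts and $\mathbf 0$ if it rejects. Apply Theorem 1 with $\ell=O(|F|^4)$ so large that $e^{c\ell}\ge2^k$.

(ii) We show that numerical errors can be absorbed by moving the initial point. We keep the notation of the proof of Theorem 2 and suppose that $x\in\mathcal B(x^*)$, the other case being symmetric. For $a\le\rho/2$, the trajectory of $x_a$ enters $U^*$ by time $\bar T=e^{Cn}\ln(4/\rho)$.

There is $\beta=e^{-Cn}$ such that $\underline w(t)\ge\beta$ whenever $t\ge n$ and $\phi(t,x_a)\notin U^*$. To see this, take the last time in $[n,t]$ at which $\|v\|\ge\nu$, or time $n$ if there is none. At that time the bound follows from (11) and (12). Afterwards the trajectory lies in $U^\circ$, where $\underline w$ increases.

Put $b=\rho/(2\bar T+2)$. Starting from $\hat x_0=x$, compute points of the cube with

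$$\|\hat x_i-\phi(n,\hat x_{i-1})\|\le\beta b.$$

Euler's method does this in polynomial space, using an exponentially small step and polynomially many bits.

Suppose that $\hat x_{i-1}\preceq\phi((i-1)n,x_{(i-1)b})$. Then

$$\hat x_i\preceq\phi(in,x_{(i-1)b})+\beta b\mathbf 1.$$

If $\phi(in,x_{(i-1)b})\notin U^*$, the same holds for all larger parameters. Integrating $\underline w\ge\beta$ then gives $\hat x_i\preceq\phi(in,x_{ib})$. Otherwise, $\hat x_i$ is within $\beta b$ of $U^*$. The latter case occurs by step $\lceil\bar T/n\rceil$, while $ib\le\rho/2$ still holds.

Thus the computed points remain in $\mathcal B(x^*)$ until they come within $\beta b$ of $U^*$. Choose rational boxes inside the two basins that contain fixed neighbourhoods of $U^*$ and $U^\bullet$. The first box entered identifies the basin. ∎

The switch in part (i) depends only on the machine and the input length. Hardness therefore persists after arbitrary preprocessing of the system.

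**Corollary 1.** Assume H1–H3. Suppose that every switch has an inner approximation $\mathcal A$ with

$$\{x\in\mathcal B(x^*):\operatorname{dist}(x,\Sigma)\ge\delta\}\subset\mathcal A\subset\mathcal B(x^*),$$

such that membership of the vertices of the cube in $\mathcal A$ is decided by a Boolean circuit of size polynomial in $n$. Then $\mathrm{PSPACE}\subset\mathrm{P/poly}$. ⋄

*Proof:* In the reduction above, an input is rejected exactly when its vertex lies in $\mathcal A$. Composing the circuit with the encoding gives polynomial-size circuits for every language in PSPACE. ∎

The corollary covers both kinds of approximation discussed in [4]: unions of polynomially many order intervals, and sublevel sets of polynomial Lyapunov functions that have polynomially many monomials and rational coefficients of polynomial bit length.

## VI. Example

Consider the Hill kinetics

$$\dot z_i=\frac{p}{1+\bar z_i^{\,2}}-z_i,\qquad p>2.$$

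For two genes, this is the toggle switch of [4] with Hill coefficients $2$, equal production rates, unit degradation rates and no basal synthesis.

Two levels $z,z'$ that are mapped to each other satisfy $(z-z')(1-zz')=0$. Hence the only two-cycle consists of the roots $z_\pm$ of $z^2-pz+1$, and its multiplier is $4/p^2<1$. The fixed point $z_0$ solves $z_0^3+z_0=p$, so $z_0>1$. The slope there has modulus $2z_0^2/(1+z_0^2)>1$. Finally, $z_0<p/2=(z_-+z_+)/2$.

After rescaling $[z_-,z_+]$ to $[0,1]$, Assumptions H1–H3 therefore hold for every $p>2$, which is the whole bistable range. For $p=5/2$, we obtain

$$h(u)=\frac{(1-u)(5+3u)}{5+6u+9u^2},\qquad\lambda_1=-\frac15.$$

All switches with this function have three fixed points and the same local convergence rate. Their basin problem is PSPACE-complete.

## VII. Conclusion

In this paper, we show that strong monotonicity, a single feedback gene, three fixed points and a fixed distance from the separatrix do not together make basins of attraction easy to compute. For the switches considered here, with a repression function computable in polynomial space, basin membership needs only polynomial memory. It cannot be decided in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. The exponential horizon and the doubly exponential isostable levels require no complexity assumption.

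The lower bounds concern specially constructed networks, and the margin $\delta$ may be very small, although it does not depend on the dimension. The proof uses identical kinetics to match the speeds of the two clock fronts. We make no claim about fixed independent perturbations of the parameters of individual genes.
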